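# Equilibrium Capacity of a Piecewise Linear Nonmonotonic Memory with $k=1/a$: A Proof by Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract—** *Consider an autocorrelation associative memory with $n$ neurons, $m=an$ patterns, and output function $\operatorname{sgn}(u)-ku$, where $k=1/a$. A pattern is stored if its quadrant contains an equilibrium. Assuming uniformly distributed pattern directions, Yoshizawa, Morita, and Amari approximated a simplicial cone by circular cones and obtained an upper bound $0.5n$ and an estimate $0.398n$ for the capacity. Under the same assumption, one reflection and a classical counting argument show that the capacity is exactly $0.5n$. We recover $0.398n$ as the threshold of the approximating cone, rather than of the network. A supplementary argument, using two standard matrix inequalities, gives the capacity $0.5n$ for independent unbiased binary patterns. The results concern existence and neutral stability of equilibria when $m/n$ has a limit in $(0,1)$.*

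**Keywords—** Associative memory, Absolute capacity, Nonmonotonic neuron, Convex hull, Reflection, Wendel's formula.

## 1. INTRODUCTION

A conventional autocorrelation memory of $n$ neurons (Amari, 1972; Hopfield, 1982) holds only about $n/(2\log n)$ random patterns without error (McEliece, Posner, Rodemich, & Venkatesh, 1987). Morita (1993) found by simulation that a nonmonotonic output function does much better.

Yoshizawa, Morita, and Amari (1993), referred to below as YMA, analyzed a piecewise linear model of this effect. Their main result, Corollary 6, gives an upper bound $0.5n$ and an average estimate $0.398n$ for the capacity when $k=1/a$. They reduce storage to the intersection of a subspace with a simplicial cone, assume uniformly distributed pattern directions, and replace the cone by circular ones. The resulting integrals are evaluated by saddle points. The error caused by replacing the cone is not estimated.

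Later studies of nonmonotonic networks use methods of statistical physics. Shiino and Fukai (1993) found errorless recall by a self-consistent signal-to-noise analysis. For a step-shaped output function, that method predicts retrieval states up to $0.489n$ (Tanaka, Kakiya, & Okada, 2000). Kabashima and Mimura (2025) treat the dynamics by mean-field theory and quote $0.398n$ for the YMA model. We know of no earlier rigorous determination of its capacity. General tools that could be applied include conic integral geometry (Amelunxen, Lotz, McCoy, & Tropp, 2014), the intrinsic volumes of regular cones (Kabluchko & Zaporozhets, 2017), and universality theorems (Oymak & Tropp, 2018).

This paper gives a proof that needs neither these tools nor an approximation of the cone. Storage means that $1/(1-a)$ times the centroid of $n$ random points lies inside their convex hull. A reflection shows that twice the centroid is exactly as likely to lie there as the origin. The probability for the origin is a binomial tail (Wendel, 1962; see also Cover, 1965), and its transition occurs at $a=1/2$, precisely where $1/(1-a)=2$. The underlying symmetry is visible in eqn (C.1) of YMA, by which the edges of their cone are orthogonal at $a=1/2$.

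Sections 3 and 4, with the count in Appendix A, are the whole proof of the capacity under the assumption of YMA. Section 5 accounts for the number $0.398$. Section 6 goes further by treating the binary patterns themselves.

## 2. THE PIECEWISE LINEAR ASSOCIATIVE MEMORY

Let $2\le m<n$ and $a=m/n$. The patterns are the columns of the $n\times m$ matrix $S=[s^{(1)}\cdots s^{(m)}]$. With $E_n$ the unit matrix, the network is

$$
\frac{du}{dt}=-u+W\{\operatorname{sgn}(u)-ku\},\qquad W=\frac1nSS^T-aE_n,\qquad k=\frac1a. \tag{1}
$$

A pattern $s$ is *stored* if eqn (1) has an equilibrium with $s_iu_i>0$ for all $i$. We consider two distributions.

- *Binary patterns.* The entries of $S$ are independent unbiased signs. Reversing the signs of individual neurons, we may take $s^{(1)}=\mathbf 1=(1,\dots,1)^T$ without changing the law of the other patterns.
- *Isotropic patterns.* Here $s^{(1)}=\mathbf 1$, and the other patterns are independent and uniform on the sphere of radius $\sqrt n$. Then $S$ has rank $m$ almost surely. This is the assumption that YMA introduce before their Theorem 2 and use for their capacity calculation.

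Let $P_{n,m}$ be the probability that $s^{(1)}$ is stored. All limits are taken with

$$
n\to\infty,\qquad m/n\to\alpha\in(0,1).
$$

We say that the *capacity* is $a_cn$ if $P_{n,m}\to1$ for $\alpha<a_c$ and $P_{n,m}\to0$ for $\alpha>a_c$.

## 3. EQUILIBRIUM STATES AND A CONVEX HULL

Put $d=m-1$. Let $A$ be the $d\times n$ matrix whose rows are $s^{(2)},\dots,s^{(m)}$. Denote its columns by $p_1,\dots,p_n$ and their centroid by $\bar p$. A bar will always denote the average over $i$. Define the convex set

$$
K(A)=\Big\{\sum_i\lambda_ip_i:\ \lambda_i>0,\ \sum_i\lambda_i=1\Big\}.
$$

**THEOREM 1.** *If $S$ has rank $m$, the pattern $s^{(1)}=\mathbf 1$ is stored if and only if*

$$
\frac{\bar p}{1-a}\in K(A). \tag{2}
$$

*Proof.* In the positive quadrant, eqn (1) reads

$$
\frac{du}{dt}=SS^T\Big(\frac{\mathbf 1}{n}-\frac um\Big)-a\mathbf 1. \tag{3}
$$

Since $\mathbf 1$ is the first column of $S$ and $S$ is injective, the right side vanishes exactly when $S^T(\mathbf 1/n-u/m)=(a,0,\dots,0)^T$. With $u=m(1-a)\lambda$, this says that $\sum_i\lambda_i=1$ and $\sum_i\lambda_ip_i=\bar p/(1-a)$. ■

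## 4. THE MEMORY CAPACITY

Let $w$ be the probability of at least $d$ heads in $n-1$ tosses of a fair coin:

$$
w=2^{-(n-1)}\sum_{j=d}^{n-1}\binom{n-1}{j}.
$$

**LEMMA 2** (Wendel, 1962). *Suppose that the columns of a $d\times n$ matrix $M$ are independent and have densities symmetric about the origin. Then $0\in K(M)$ with probability $w$.*

*Proof.* See Appendix A.

**THEOREM 3.** *For isotropic patterns, $P_{n,m}\ge w$ if $a\le1/2$, and $P_{n,m}\le w$ if $a\ge1/2$.*

*Proof.* Condition (2) is unchanged when the rows of $A$ are multiplied by positive numbers. We may therefore take the entries of $A$ to be independent standard normal variables. The reflection

$$
H=E_n-\frac2n\mathbf 1\mathbf 1^T
$$

is orthogonal, so $AH$ has the same law as $A$. Its columns are $p_i-2\bar p$. Hence

$$
\Pr\{2\bar p\in K(A)\}=\Pr\{0\in K(AH)\}=w.
$$

The set $K(A)$ is convex and contains $\bar p$, so the event $\{t\bar p\in K(A)\}$ shrinks as $t\ge1$ increases. Comparing $t=1/(1-a)$ with $t=2$ gives both inequalities. ■

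By the law of large numbers, $w\to1$ for $\alpha<1/2$ and $w\to0$ for $\alpha>1/2$. Hoeffding's inequality makes both limits exponentially fast. This proves the main result.

**COROLLARY 4.** *For isotropic patterns and $k=1/a$, the capacity is exactly $0.5n$. For $\alpha\ne1/2$, the storage probability converges exponentially fast in $n$.*

Thus the upper bound of YMA holds and is attained. In particular, storage succeeds throughout the range of their estimate $0.398n$.

## 5. THE ESTIMATE BY A CONE OF EQUAL SOLID ANGLE

In terms of the output $x=\mathbf 1-u/a$, the equilibrium conditions are $Ax=0$, $\bar x=a$, and $x_i<1$. They can be satisfied exactly when $\ker A$ meets the open cone

$$
R=\{x:\ x_i<\bar x/a\ \text{ for all }i\}.
$$

Indeed, each $x\in R$ has $\bar x>0$ and can be rescaled to have $\bar x=a$. The average estimate of YMA is defined by replacing $R$ with the open circular cone $R^*$ of the same solid angle, with axis $\mathbf 1$.

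Let $\Phi$ be the standard normal distribution function, and put

$$
\rho(a)=\max_v e^{-v^2/2}\Phi(\sigma v),\qquad \sigma=\frac{\sqrt{1-2a}}a,\qquad 0<a\le\frac12.
$$

**THEOREM 5.** *The equation $\rho(a)^2=a$ has a unique root $a^*$ in $(0,1/2)$. For isotropic patterns, the probability that $\ker A$ meets $R^*$ tends to $1$ if $\alpha<a^*$ and to $0$ if $\alpha>a^*$.*

*Proof.* See Appendix B.

Numerically, $\rho(0.398)^2\approx0.3983$ and $\rho(0.399)^2\approx0.3967$, so $a^*\approx0.398$. This is the second value in the corollary of YMA. By Corollary 4, its difference from $0.5$ is due entirely to the replacement of $R$ by $R^*$.

## 6. THE CASE OF BINARY PATTERNS

The reflection $H$ reverses the sum of a pattern, but does not keep its entries binary. We can also reverse the sum by changing about $\sqrt n$ randomly chosen majority signs. The two operations are close enough for the conclusion to carry over.

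**THEOREM 6.** *For binary patterns and $k=1/a$, the capacity is exactly $0.5n$. More precisely, with probability $1-O(n^{-2})$, all $m$ patterns are stored if $0<\alpha<1/2$, and none is stored if $1/2<\alpha<1$.*

*Proof.* See Appendix C.

## 7. STABILITY OF THE STORED STATES

Stability follows as in YMA. Let $u_e$ be an equilibrium in the open quadrant of a pattern. By eqn (3), within that quadrant,

$$
\frac{d}{dt}(u-u_e)=-\frac1mSS^T(u-u_e).
$$

The matrix $SS^T$ is positive semidefinite. Take any ball centered at $u_e$ and contained in the quadrant. A solution starting in this ball stays in it and converges to an equilibrium with the same signs. Hence $u_e$ is Lyapunov stable, with neutral directions $\ker S^T$.

## 8. CONCLUDING REMARK

For $k=1/a$, the capacity defined by the existence of equilibria is $0.5n$ for both isotropic and binary patterns. We make no claim about $k\ne1/a$, or about reaching an equilibrium from a prescribed initial state. The limit of $0.40$ to $0.41$ that YMA observed for $n=1000$ came from running the recall dynamics, and it is not explained by the present results.

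## APPENDIX

### A. Proof of Lemma 2

We recall Wendel's argument, which uses Schläfli's count of regions. Almost surely, any $d$ of the columns $q_i$ are linearly independent.

If $0\notin K(M)$, separation gives $z\ne0$ with all $z^Tq_i\ge0$. Fewer than $d$ of these products vanish, and the corresponding columns are linearly independent, so a perturbation of $z$ makes all the products positive. Conversely, such a $z$ excludes $0$ from $K(M)$. Thus $0\notin K(M)$ exactly when $M^Tz>0$ for some $z$.

Let $C(n,d)$ be the number of regions cut out of $\mathbf R^d$ by $n$ hyperplanes through the origin in general position. The last hyperplane splits one region for each region induced on it by the others. Hence

$$
C(n,d)=C(n-1,d)+C(n-1,d-1),\qquad C(1,d)=C(n,1)=2,
$$

which gives $C(n,d)=2\sum_{j<d}\binom{n-1}{j}$. This is the number of strict sign vectors attained by $M^Tz$. By symmetry, all $2^n$ sign vectors are equally likely to be attained. The positive one is therefore attained with probability $2^{-n}C(n,d)=1-w$. ■

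### B. Proof of Theorem 5

The maximum defining $\rho$ is attained at some $v\ge0$, so $\rho$ is nonincreasing in $a$. It is continuous, with $\rho(1/2)=1/2$. Hence $\rho(a)^2-a$ decreases strictly from positive to negative values and has a unique root.

Let $g_0,g_1,\dots,g_n$ be independent standard normal variables, and put $g=(g_1,\dots,g_n)^T$. For $a\le1/2$, the variables $\bar g/a-g_i$ have covariances $\delta_{ij}+\sigma^2/n$, as do the variables $g_i+\sigma g_0/\sqrt n$. This representation is also used by YMA. Let $\theta\le\pi/2$ be half the vertex angle of $R^*$. Conditioning on $g_0$, we write the equality $\Pr\{g\in R\}=\Pr\{g\in R^*\}$ as

$$
\sqrt{\frac n{2\pi}}\int_{-\infty}^{\infty}\big\{e^{-v^2/2}\Phi(\sigma v)\big\}^n\,dv
=\frac{\int_0^\theta\sin^{n-2}\xi\,d\xi}{\int_0^\pi\sin^{n-2}\xi\,d\xi}.
$$

For fixed $a$ and $\theta$, the $n$th roots of these two expressions tend to $\rho(a)$ and $\sin\theta$, because $L^n$ norms tend to the maximum. Since $R$ shrinks with $a$ and $R^*$ grows with $\theta$, comparison with fixed parameters gives $\sin\theta\to\rho(\alpha)$ for $\alpha<1/2$. It also gives $\limsup\sin\theta\le1/2$ for $\alpha\ge1/2$.

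The subspace $\ker A$ meets $R^*$ exactly when its angle $\varphi$ with $\mathbf 1$ is less than $\theta$. By rotational invariance, $\sin^2\varphi$ has the law of

$$
\frac{g_1^2+\dots+g_d^2}{g_1^2+\dots+g_n^2},
$$

which tends to $\alpha$ in probability. Comparing $\sin^2\varphi$ with $\sin^2\theta$ completes the proof. ■

### C. Proof of Theorem 6

Here $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_1$ is the $\ell_1$ norm, and constants may depend on $\alpha$. We use two standard matrix inequalities.

(a) *Singular values* (Rudelson & Vershynin, 2009, Theorem 1.1 and Proposition 2.3). For each $\gamma<1$ there is $b>0$ such that an $N\times r$ matrix of independent unbiased signs, with $r\le\gamma N$, has all its singular values in $[b\sqrt N,\sqrt N/b]$ with probability $1-O(e^{-bN})$.

(b) *Matrix Chernoff bound* (Tropp, 2012, Theorem 1.1). Let $X_\mu$ be independent positive semidefinite $n\times n$ matrices with $\|X_\mu\|\le L$ and $\|\sum\mathbb EX_\mu\|\le\nu$. Then, for $\tau\ge\nu$,

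$$
\Pr\Big\{\Big\|\sum X_\mu\Big\|\ge\tau\Big\}\le n(e\nu/\tau)^{\tau/L}.
$$

The first lemma is the binary substitute for the reflection.

**LEMMA C.1.** *The sign matrix $A$ can be coupled with a matrix $A'$ of the same law so that $\|A'-AH\|\le10n^{1/3}$ with probability $1-O(n^{-3})$.*

*Proof.* Treat the rows independently. If a row $s$, written as a column vector, has sum $\ell$, choose uniformly a set $D$ of $|\ell|$ positions carrying the majority sign. Reverse these signs to obtain $s'$. The law of $s'$ is permutation invariant, and its sum $-\ell$ has the law of $\ell$. Thus $s'$ is again a uniform sign vector. Moreover,

$$
s'-Hs=-2\operatorname{sgn}(\ell)\,r,\qquad r=\mathbf 1_D-\frac{|\ell|}n\mathbf 1.
$$

We have $r\perp\mathbf 1$ and $\|r\|^2\le|\ell|$. By permutation invariance, $\mathbb E\,rr^T$ is a multiple of the projection onto $\mathbf 1^\perp$. Its trace is at most $\mathbb E|\ell|\le\sqrt n$, so its norm is at most $\sqrt n/(n-1)$.

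For row $\mu$, put $X_\mu=r_\mu r_\mu^T$ if $|\ell_\mu|\le n^{2/3}$, and $X_\mu=0$ otherwise. Applying (b) with $L=n^{2/3}$, $\nu=\sqrt n$, and $\tau=25L$ gives $\|\sum X_\mu\|\le25n^{2/3}$ except with probability at most $n^{-3}$. By Hoeffding's inequality, the probability that any $|\ell_\mu|$ exceeds $n^{2/3}$ is at most $2n\exp(-n^{1/3}/2)$. The lemma follows from $\|A'-AH\|^2=4\|\sum r_\mu r_\mu^T\|$. ■

The second lemma is a known type of estimate, going back to Kashin (for sign matrices, see Artstein-Avidan, Friedland, Milman, & Sodin, 2006). We include its derivation from (a).

**LEMMA C.2.** *There is $c>0$ such that, with probability $1-O(e^{-cn})$,*

$$
\|A^Tz\|_1\ge cn\|z\|\quad(z\in\mathbf R^d),\qquad \|v\|_1\ge c\sqrt n\,\|v\|\quad(v\in\ker A).
$$

*Proof.* Fix $\gamma\in(\alpha,1)$ and put $h=\lceil\delta n\rceil$. Split the columns of $A$ into a set $I$ of size $h$ and its complement $J$. For small $\delta>0$ and large $n$, (a) applies to both $A_I$ and $A_J^T$. Their singular values lie in $[\beta\sqrt n,\sqrt n/\beta]$ except with probability $O(e^{-\beta n})$, where $\beta>0$ does not depend on $\delta$. Choose $\delta$ so small that $\binom nh\le e^{\beta n/2}$. Then the bounds hold for all $I$ at once with probability $1-O(e^{-\beta n/2})$.

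Given $v$, let $I$ index its $h$ largest entries in absolute value. Then $\|v_J\|\le\|v\|_1/\sqrt h$. If $v=A^Tz$, we have $\beta\sqrt n\|z\|\le\|v_J\|$. If $Av=0$, then $A_Iv_I=-A_Jv_J$, so $\|v_I\|\le\beta^{-2}\|v_J\|$. These give the two inequalities. ■

We now prove the theorem. Outside an event of probability $O(n^{-3})$, the bound of Lemma C.1 holds, those of Lemma C.2 hold for both $A$ and $A'$, and $S$ has rank $m$ by (a). Suppose that either

$$
y=A^Tz,\quad A'v=0,\qquad\text{or}\qquad y=A'^Tz,\quad Av=0.
$$

Then $y^THv$ equals $z^T(AH-A')v$ or $z^T(A'H-A)v$, respectively. These two matrices have the same norm, so the lemmas give

$$
|y^THv|\le\frac\eta n\|y\|_1\|v\|_1,\qquad \eta=10c^{-2}n^{-1/6}\to0. \tag{C.1}
$$

Next apply Appendix A to $A'+\varepsilon G$, where $G$ is an independent standard normal matrix, and let $\varepsilon\to0$ with $n$ fixed. We obtain

$$
\begin{aligned}
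\Pr\{A'v=0\text{ for some unit vector }v\ge0\}&\ge w,\\
\Pr\{A'^Tz\ge0\text{ for some unit vector }z\}&\ge1-w.
\end{aligned}\tag{C.2}
$$

The passage to the limit is valid because, by compactness of the unit sphere, each event defines a closed set of matrices. For related discrete versions of Wendel's formula, see Füredi (1986) and Tikhomirov (2023). Put $t=1/(1-a)$.

*The case $\alpha<1/2$.* By (C.2), except with exponentially small probability there is a nonzero $v\ge0$ with $A'v=0$. Suppose that $s^{(1)}$ is not stored. Separating $t\bar p$ from $K(A)$ gives $z\ne0$ such that $y=A^Tz$ satisfies $y_i\ge t\bar y$ for all $i$.

Averaging shows that $\bar y\le0$. Equality would force $y=0$, contrary to Lemma C.2. We may therefore scale so that $\bar y=-1$. Then $y_i\ge-t$, so $\|y\|_1\le2tn$ and $(Hy)_i=y_i+2\ge2-t$. By (C.1),

$$
(2-t)\|v\|_1\le y^THv\le2t\eta\|v\|_1.
$$

This is impossible for large $n$, since $t\to1/(1-\alpha)<2$.

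*The case $\alpha>1/2$.* By (C.2) and Lemma C.2, except with exponentially small probability there is a nonzero $y=A'^Tz\ge0$. Suppose that $s^{(1)}$ is stored, with weights $\lambda$ as in Theorem 1. The vector $v=\lambda-(t/n)\mathbf 1$ satisfies

$$
Av=0,\qquad\|v\|_1\le1+t,\qquad Hv=\lambda+\frac{t-2}n\mathbf 1.
$$

By (C.1),

$$
(t-2)\|y\|_1\le n\,y^THv\le(1+t)\eta\|y\|_1.
$$

This is impossible for large $n$, since $t\to1/(1-\alpha)>2$.

In each case the asserted conclusion holds for $s^{(1)}$ with probability $1-O(n^{-3})$. The binary patterns are exchangeable, so a union bound over the $m$ patterns completes the proof. ■
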